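# Massive Multi-Player Multi-Armed Bandits with Unknown Traffic: Minimax Regret for Any Number of Devices

Claude

*Autonomous unpublished manuscript*

***Abstract*—The devices of an Internet of Things (IoT) network share a few channels, and the best allocation depends on how often each device transmits. For this massive multi-player bandit, Dakdouk et al. proved a regret of order $T^{2/3}$ when all devices have the same known sending probability. Later work reached $\sqrt T$, still with known probabilities. We treat arbitrary and unknown sending probabilities, with an unknown number of devices, no sensing and no control data in the packets. With $K$ channels and total load at most $\lambda$, we show that the minimax regret is $\sqrt{K\min\{K,\lambda\}T}$, up to factors polylogarithmic in $K$, $\lambda$ and $T$. The bound holds at every load and does not involve the number of devices, although each device adds an unknown parameter. The main tool is a stability theorem showing that errors in traffic estimates largely cancel on near-optimal allocations.**

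## I. Introduction

Low-power IoT networks place a very large population of devices on a handful of radio channels. Deciding who uses which channel requires knowing the interference on each channel and the traffic of each device. The traffic is hard to measure. An event-driven sensor does not know its own rate, many devices transmit only a few times, and the gateway never sees a lost packet. This paper shows that, in the worst case, not knowing the traffic costs only logarithmic factors.

**Multi-Player Multi-Armed Bandits.** We use the model of Dakdouk, Féraud, Varsier, Maillé and Laroche [1], which extends that of Bonnefoi et al. [2]. The $N$ devices are players and the $K$ channels are arms. In each slot, player $n$ has a packet with probability $p_n$. The packet is delivered if it is alone on its arm and escapes outside interference. Regret compares the number of deliveries with that of the best assignment of players to arms.

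**Related Work.** The main regret bound of [1, Theorem 6] concerns an explore-then-exploit algorithm with a known common probability $p$. Writing $\lambda=Np$, it has order
$$T^{2/3}\left(\frac{\sqrt N\,\log (NKT)}{\lambda^{3/2}(1-p/K)^{2N-2}}+K^{9/4}\right).\tag{1}$$
It grows with $N$ at fixed load, and exponentially with $\lambda/K$. The lower bound of [1, Theorem 7] applies only to explore-then-exploit algorithms.

Richard, Boursier and Perchet [3] obtained $O(\sqrt{K\min\{K,\lambda\}T\log T})$ for a known common $p$ and a central learner that observes collisions. They also gave instance-dependent bounds. Arroues-Paykin, Boursier and Perchet [4] proved that finding the best assignment is NP-hard for unequal $p_n$, and analyzed greedy approximations. For known $p_n$, they derived an $O(\sqrt{K\min\{K,N\}T\log T})$ bound on the approximation regret, which is the ordinary regret when the oracle is exact. These two papers are the closest to ours.

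Jeannerot, Egan and Gorce [5] consider unknown activity in random access and prove convergence to a stationary point of the throughput. We know of no earlier regret bound against the best assignment when the $p_n$ are unknown.

Several of our tools are borrowed: signaling through arm choices [6], Poisson approximation [7], Hoeffding's convexity argument [8], barycentric spanners [9], elimination in approximately linear models [10], load estimation with geometric transmission rates [11], and the lower-bound method of [12].

**Contributions and paper organization.** Section II states the model. Section III proves that near-optimal assignments are insensitive to most errors in the $p_n$ (Theorem 1). Section IV gives a protocol with regret $\tilde O(\sqrt{K\min\{K,\lambda\}T})$ (Theorem 2) and a matching lower bound (Theorem 3).

Compared with (1), Theorem 2 lowers the exponent of $T$ and removes both the dependence on $N$ and the exponential factor. Compared with [3], [4], it requires no knowledge of the $p_n$ or of $N$, at the price of a larger logarithmic factor. Section V concludes, and the appendix contains the proofs.

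## II. Massively Multi-Player Bandits with Unknown Traffic

### A. Underlying assumptions

1) **The traffic is unknown.** Nobody knows $N$ or any $p_n$. The protocol is given $K$, the horizon $T$, a duty cycle $\bar p<1$ with $0<p_n\le\bar p$, and a bound $\lambda\ge\sum_np_n$.

2) **There is no sensing.** The gateway observes only the arm and the sender of each delivered packet.

3) **Packets carry no control data.** A player cannot create, delay or drop a packet. It only chooses an arm. It has a clock and private randomness, and it can count its own transmissions.

4) **The downlink is reliable.** As in [1], the gateway can broadcast to all players.

We therefore dispense with Assumptions 6, 7 and 8 of [1].

### B. Problem Formulation

Let $K\ge2$. In each slot, player $n$ is active with probability $p_n$, and arm $k$ is free with unknown probability $\theta_k\in[0,1]$. All these events are independent. A packet is delivered when its arm is free and no other active player uses it. The value of an assignment $\sigma:[N]\to[K]$ is
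$$\mu(\sigma)=\sum_{k=1}^K\theta_k\sum_{n\in S_k}p_n\prod_{m\in S_k\setminus\{n\}}(1-p_m),\qquad S_k=\sigma^{-1}(k).$$
The value of a randomized assignment is the corresponding expectation. With $\mu^*=\max_\sigma\mu(\sigma)$, the expected pseudo-regret is
$$R(T)=T\mu^*-\mathbb E[\text{number of packets delivered in $T$ slots}].$$

The *load* of a set $S$ is $p(S)=\sum_{n\in S}p_n$. We put
$$\kappa=\min\{K,\lambda\},\qquad\Theta=\sum_k\theta_k,\qquad L=\lceil C_0\log(K(1+\lambda)T)\rceil,$$
where $C_0$ is a large constant depending only on $\bar p$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants depending only on $\bar p$.

Each slot contributes between $0$ and $\mu^*\le\min\{\kappa,\Theta\}$ to the regret. We assume $\kappa T\ge K$, since otherwise every protocol has regret at most $\kappa T\le\sqrt{K\kappa T}$.

### C. Discussion

There are two obstacles. First, after $t$ slots the empirical frequencies can have total error of order $\sqrt{N\lambda/t}$. Bounding their effect term by term gives $\sqrt{N\lambda T}$, which is useless when $N\ge\lambda T$.

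Second, much of the load may come from players that transmit at most once. Their counters say little about that load, and its effect on deliveries is confounded with the channel qualities.

## III. Exploitation with Estimated Traffic

### A. Stability of good assignments

Let $H$ be a set of players. Suppose that arm $k$ also receives a random number $Z_k$ of other packets, independently of $H$. For $\sigma:H\to[K]$ and $x\in[0,1]^H$, let
$$F(\sigma;x)=\sum_k\theta_k\,\mathbb P\Big(Z_k+\sum_{n\in S_k}\mathrm{Ber}(x_n)=1\Big),\qquad\Delta(\sigma)=\max_{\sigma'}F(\sigma';p)-F(\sigma;p).$$

**Theorem 1. *Stability.*** *Let $p+e\in[0,1]^H$ with $|e_n|\le p_n/2$, and let $\chi=\sum_ne_n^2/p_n$. For every $\sigma$,*
$$|F(\sigma;p+e)-F(\sigma;p)|\le\Big|\sum_ne_n\Big|+4\sum_np_n|e_n|+6\sqrt{\Delta(\sigma)\chi}+8\chi .$$

For frequencies measured over $t$ slots, the first two terms decay as $t^{-1/2}$ with no dependence on $|H|$. The number of players enters only through $\chi\approx|H|/t$. The reason is that a good assignment gives all small players nearly the same marginal value, so their errors add up with their signs.

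### B. Overloaded networks

For $P\subseteq[N]$, let $\mu_P^*$ be the best value of an assignment that puts all players outside $P$ on one arm. Under a very high load, it suffices to optimize over an approximately most active group.

**Lemma 1.** *Let $\varepsilon\ge0$. If $p(P)\ge3KL$ and $p_m\le p_n+\varepsilon$ for all $m\notin P$ and $n\in P$, then $\mu^*-\mu_P^*\lesssim KL\varepsilon+Ke^{-L}$.*

## IV. Exploration without Knowledge of the Traffic

### A. Principle

The gateway works with a population $P$ of load at most
$$\Lambda=\min\{\lambda,1000KL\}.$$
A census finds the set $H\subseteq P$ of *heavy* players, whose probabilities are then estimated individually. The other players of $P$ are *light*. They are treated as a Poisson stream of unknown intensity
$$\nu=\max\{p(P\setminus H),e^{-L}\}.$$

A *plan* $\pi$ consists of:

- an assignment $\sigma:H\to[K]$;
- a distribution $y$ on arms, from which each light player draws in each slot;
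- if $P\ne[N]$, an arm $b$ used by all players outside $P$.

Its true value is $\mu(\pi)$. We model it by
$$w_k(\pi;x,u)=\mathbb P\Big(\mathrm{Poi}(uy_k)+\sum_{n\in S_k}\mathrm{Ber}(x_n)=1\Big)\quad(k\ne b),\qquad w_b=0,$$
and we write $F(\pi)=\sum_k\theta_kw_k(\pi;p,\nu)$.

The gateway never estimates $\nu$. It predicts the value of each plan as a function of a candidate intensity $u$. These functions lie close to a space of polylogarithmic dimension. Playing a few well-chosen plans therefore evaluates all the others.

### B. Description of the algorithm

A **roll call** has a set of speakers, a rate $q\le1/K$ and a length $2\tau$. In the first $\tau$ slots, arms $2,\dots,K$ are *listening* and arm 1 is a bin. In the last $\tau$ slots, arm 1 is listening and arm 2 is the bin. In each slot, a speaker chooses each listening arm with probability $q$, and the bin otherwise. All other players use the bin. A player is *heard* when its packet is delivered on a listening arm.

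A **report** conveys the empirical sending frequencies of the heavy players over a window of $t$ slots. It uses one roll call for each binary digit of their counts. The speakers are the heavy players whose digit is 1, and the gateway reads 1 exactly for those it hears.

A **spanner** of a compact set in $\mathbb R^D$ is a basis of its span, taken from the set, in which every point of the set has coordinates in $[-1,1]$. By Cramer's rule, a basis of maximal absolute determinant is a spanner [9].

---

**Algorithm 1** Census and Elimination

**Inputs:** population $P$, horizon $U$.

**Init:** $A=K+\Lambda$, $B=\sqrt{A\Lambda U}$, $\tau=\lceil B/\Lambda\rceil$, $t=L^4\tau$. Roll calls have rate $1/(2A)$ and length $2\tau$. The grid consists of the numbers $u_j=e^{-L}(1+L^{-2})^j\le\Lambda$, $j\ge0$.

1. Hold a roll call with speakers $P$. Let $H$ be the set of players heard at least $25L$ times, and let $\mathcal A$ be the set of all plans.
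2. Play any plan for $t$ slots and collect a report $\hat p^0$ on them. Put $v_{kj}(\pi)=w_k(\pi;\hat p^0,u_j)$.
3. Repeat the following phase.

   a. For $s=1,\dots,t$, choose $\pi_s\in\mathcal A$ maximizing
   $$\sum_{k,j}\frac{v_{kj}(\pi)}{1+\sum_{s'<s}v_{kj}(\pi_{s'})}.$$

   b. Play $\pi_1,\dots,\pi_t$ for one slot each. Let $Y_k$ be the number of deliveries on arm $k$. Collect a report $\hat p$ on these slots.

   c. Let $\phi(\pi)$ list the first $L$ Taylor coefficients, at every grid point, of
   $$\Phi_\pi(u)=\sum_k\frac{Y_k\,w_k(\pi;\hat p,u)}{L+\hat W_k(u)},\qquad\hat W_k(u)=\sum_{s=1}^tw_k(\pi_s;\hat p,u).$$

   d. Choose plans $\pi^1,\dots,\pi^d\in\mathcal A$ whose vectors form a spanner of $\phi(\mathcal A)$. Play each for $t$ slots, and let $\bar Y^i$ be its mean number of deliveries per slot. For $\phi(\pi)=\sum_ic_i\phi(\pi^i)$, put $\hat F(\pi)=\sum_ic_i\bar Y^i$.

   e. Keep in $\mathcal A$ the plans with $\hat F(\pi)\ge\max_{\mathcal A}\hat F-L^9B/(4t)$. Double $t$.

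---

All these functions are continuous in the plan, so $\mathcal A$ stays compact and the maxima exist.

For overloaded networks we need a **load test** of a set $S$ at level $M\ge K$. It holds roll calls with speakers $S$, length $2\lceil\sqrt U\rceil$ and rates $2^{-i}/M$, for $0\le i\le\lceil\log_2\lambda\rceil$. Let $X_i$ be the number of packets heard in call $i$, divided by $K$. The test answers *large* if $\sqrt{X_i}>\sqrt{X_0}+4\sqrt L$ for some $i$, and *small* otherwise.

---

**Algorithm 2** Learning under Unknown Traffic

If $\lambda\le1000KL$, run Algorithm 1 with $P=[N]$ and $U=T$.

Otherwise, play one arbitrary slot and then epochs of lengths $U=2,4,8,\dots$ In each epoch:

1. Each player takes its number of transmissions in the preceding $U/2$ slots and a fresh uniform label in $\{1,\dots,\lceil\lambda\rceil\}$. Order all possible pairs by decreasing count, then by label. Let $P_j$ be the set of players holding one of the first $j$ pairs.
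2. Test $[N]$ at level $120KL$. If the answer is small, put $P=[N]$.
3. Otherwise, declare $P_0=\emptyset$ small and the last set large. By bisection, with tests at level $6KL$, find $j$ such that $P_{j-1}$ is small and $P_j$ is large. Put $P=P_j$.
4. Run Algorithm 1 with inputs $P$ and $U$.

Any step is interrupted when the epoch or the horizon ends.

---

The gateway does not need to know the members of $P_j$. It broadcasts $j$, and each player determines its own membership.

### C. Analysis of the algorithm

A call to Algorithm 1 is *admissible* if $p(P)\le\Lambda$, $K/\Lambda\le U\le T$, and either $P=[N]$ or $p([N]\setminus P)\ge2L$. The next three lemmas hold on a common event of probability at least $1-1/(KT)$.

**Lemma 2.** *Consider an admissible call with $\delta:=AL/(\Theta\tau)\le L^{-2}$. Heavy players have $p_n\ge\delta$, light players have $p_n\le200\delta$, and all reports are read correctly. Moreover,*
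$$\max_\pi|\mu(\pi)-F(\pi)|\lesssim L^2B/U,\qquad\mu_P^*-\max_\pi F(\pi)\lesssim L^2B/U.$$

**Lemma 3.** *Under the same hypotheses, at the start of a phase with parameter $t$, the set $\mathcal A$ contains a maximizer of $F$ over all plans. Every $\pi\in\mathcal A$ then satisfies $F(\pi)\ge\max F-L^9B/t$.*

**Lemma 4.** *Suppose that an epoch with $\Theta\ge KL^2/\sqrt U$ reaches step 4. Then its call is admissible and $\mu^*-\mu_P^*\lesssim KL^2/\sqrt U$.*

They lead to our main result.

**Theorem 2. *Pseudo-regret upper bound.*** *For every $N$, every $p\in(0,\bar p]^N$ with $\sum_np_n\le\lambda$, and every $\theta\in[0,1]^K$, Algorithm 2 satisfies*
$$R(T)\lesssim L^{15}\sqrt{K\min\{K,\lambda\}\,T}.$$
*It uses $O(L^2)$ broadcasts, and $O(\log (2T))$ broadcasts when $\lambda\le K$.*

The bound includes the cost of all roll calls. Above $K$, the parameter $\lambda$ enters only through $L$, so a crude bound on the load already gives $\tilde O(K\sqrt T)$.

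**Theorem 3. *Pseudo-regret lower bound.*** *Let $N\ge K\ge2$ and $\min\{K,\lambda\}T\ge K$. There is $p\in(0,\bar p]^N$ with $\sum_np_n\le\lambda$ such that every protocol has, for some $\theta$,*
$$R(T)\gtrsim\sqrt{K\min\{K,\lambda\}\,T}.$$
*This holds even if the gateway knows $p$, observes all activations and collisions after each slot, and reassigns the players at every slot.*

Thus, for any fixed duty cycle, knowledge of the traffic, sensing and free communication together improve the minimax regret by at most a polylogarithmic factor.

## V. Conclusion

We determined the minimax regret of massive multi-player bandits with unknown traffic, up to logarithms, for every load and uniformly in the number of players.

The result is statistical. The gateway searches exhaustively over plans, in a problem whose offline version is NP-hard [4]. We bound the number of broadcasts but not their length, and we have not optimized the power of $L$. It remains open whether the same rate is possible when players cannot count their own transmissions.

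## Appendix: Proofs

### 1) Notations and basic estimates

The constant $C_0$ is chosen last, and hidden constants do not depend on it. We may therefore assume that $L$ exceeds any fixed constant, and that $e^{-L}$ is below any fixed negative power of $K(1+\lambda)T$.

**One arm.** Suppose that players use an arm independently, with probabilities $v_n$ of sum $x$. The probability $w=\sum_nv_n\prod_{m\ne n}(1-v_m)$ that exactly one of them does so satisfies
$$x(1-x)\le w\le\min\{x,xe^{1-x}\}.\tag{2}$$
In particular, $w\lesssim e^{-L}$ when $x\ge2L$.

**Concentration.** Let $X$ be a sum of independent $[0,1]$ variables, with mean $m$. With probability at least $1-2\min\{1,m\}e^{-L}$,
$$|X-m|\le\sqrt{2mL}+L,\qquad\text{and hence}\qquad|\sqrt X-\sqrt m|\le2\sqrt L.\tag{3}$$
For $m\ge1$, this is Bernstein's inequality. For $m<1$, failure requires $X>L$, and the Chernoff bound for that event is $(em/L)^L\le me^{-L}$. Both bounds use only exponential moments. By Jensen's inequality, they also apply to any conditional expectation of $X$, as in [8].

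We apply (3), conditionally on the past, to $O(T)$ windows of slots or draws of labels. Each involves $O(K+\lambda)$ applications, and at most one more per player. The means in the latter applications sum to at most $\lambda T$. The total failure probability is thus $O(T(K+\lambda T)e^{-L})\le1/(KT)$, whatever $N$ is. In the proofs of Lemmas 2–4 we assume that no application fails.

**Perturbation.** For $k\ne b$ and $x_n<1$, we have $w_k(\pi;x,u)=\ell e^{-a}$, where
$$\ell=uy_k+\sum_{n\in S_k}\frac{x_n}{1-x_n},\qquad a=uy_k-\sum_{n\in S_k}\log(1-x_n).\tag{4}$$
This formula extends $w_k$ to complex $u$. For $x=p$ and $u\ge0$, we have $a\le\ell\lesssim a$.

**Lemma 5.** *Let $0\le a\le\ell\lesssim a$ and $\zeta\le1/L$. If $a',\ell'\in\mathbb C$ satisfy $|a'-a|\le\zeta a$ and $|\ell'-\ell|\le\zeta\ell$, then*
$$|\ell'e^{-a'}-\ell e^{-a}|\lesssim\zeta L\,\ell e^{-a}+e^{-L}.$$

*Proof.* If $a\le3L$, then $|a'-a|\le3\zeta L\le3$, so $\ell'e^{-a'}=\ell e^{-a}(1+O(\zeta L))$. If $a>3L$, both terms have modulus $\lesssim ae^{-a/2}\lesssim e^{-L}$. □

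### 2) Proof of Theorem 1

*a) A Taylor estimate.* For one arm, let $f(v)=\mathbb P(Z_k+\sum_{n\in H}\mathrm{Ber}(v_n)=1)$. This function is multilinear. Writing $V$ for the count without the differentiated players, we have for $n\ne m$
$$\partial_nf=\mathbb P(V=0)-\mathbb P(V=1),\qquad\partial_n\partial_mf=\mathbb P(V=1)-2\mathbb P(V=0).$$
Hence $|\partial_n\partial_mf|\le2\mathbb P(V\le1)\le4\,\mathbb E2^{-V}\le4\exp(1-\|v\|_1/2)$. This is at most $16/s$ when $\|v\|_1\ge s/2>0$. If the latter condition holds along the segment from $v$ to $v+h$, then
$$|f(v+h)-f(v)-\langle\nabla f(v),h\rangle|\le8\|h\|_1^2/s.\tag{5}$$

Apply (5) on each nonempty arm, with $s=p(S_k)$ and with $v,h$ the restrictions of $p,e$ to $S_k$. Cauchy–Schwarz gives $\|h\|_1^2\le s\sum_{n\in S_k}e_n^2/p_n$. With $g_n=\partial_nF(\sigma;p)$, we get
$$\Big|F(\sigma;p+e)-F(\sigma;p)-\sum_ng_ne_n\Big|\le8\chi.\tag{6}$$

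*b) A common marginal value.* Let $V_k$ be the total count on arm $k$, and let
$$d_k=\theta_k\big(\mathbb P(V_k=0)-\mathbb P(V_k=1)\big)\in[-1,1].$$
This is the marginal value of a newcomer to arm $k$. Conditioning on the activity of player $n$ shows that $|g_n-d_{\sigma(n)}|\le2p_n$. For $\gamma\in[-1,1]$, put
$$\alpha_n=(\gamma-d_{\sigma(n)}-2p_n)_+,\qquad\beta_n=(d_{\sigma(n)}-\gamma)_+.$$
All $\alpha_n$ vanish at $\gamma=-1$, and all $\beta_n$ vanish at $\gamma=1$. By continuity, we can fix $\gamma$ such that $\sum_np_n\alpha_n=\sum_np_n\beta_n=:I$. We claim that
$$Q:=\sum_np_n(\alpha_n+\beta_n)^2\le32\Delta(\sigma).\tag{7}$$

This is clear if $I=0$. Otherwise, let $I_k=\sum_{n\in S_k}p_n\beta_n$. Let each player independently leave its arm with probability $\alpha_n/16\le1/8$. A player that leaves joins arm $k$ with probability $I_k/I$.

Arms with $d_k>\gamma$ only receive players, and the others only lose players. The vector of transmission probabilities on arm $k$ therefore changes by a vector of $\ell_1$ norm $\frac1{16}\sum_{n\in S_k}p_n(\alpha_n+\beta_n)$. Its total stays at least $p(S_k)/2$, and empty arms are unchanged. By (5) and Cauchy–Schwarz, the Taylor remainders sum to at most $8Q/256=Q/32$.

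Since $\sum_np_n\alpha_n=\sum_np_n\beta_n$, the first-order change in value is
$$\frac1{16}\sum_np_n\big(\beta_nd_{\sigma(n)}-\alpha_ng_n\big)=\frac1{16}\sum_np_n\big(\beta_n(d_{\sigma(n)}-\gamma)+\alpha_n(\gamma-g_n)\big)\ge\frac Q{16}.$$
Here we used $\alpha_n\beta_n=0$, and $\gamma-g_n\ge\alpha_n$ whenever $\alpha_n>0$. The random reassignment thus gains at least $Q/32$ in expectation. No assignment gains more than $\Delta(\sigma)$, which proves (7).

*c) Conclusion.* We have $|g_n-\gamma|\le\alpha_n+\beta_n+4p_n$ and $|\gamma|\le1$. Therefore
$$\Big|\sum_ng_ne_n\Big|\le\Big|\sum_ne_n\Big|+\sqrt{Q\chi}+4\sum_np_n|e_n|.$$
Combining this with (6) and (7) gives the theorem. □

### 3) Proof of Lemma 1

Take an optimal assignment, and call an arm *jammed* if its load exceeds $2L$. At least one arm $b$ is jammed. By (2), the jammed arms contribute $O(Ke^{-L})$ in total. Call the players of $P$ on jammed arms *spares*. Their load is at least $3KL-2KL\ge2K$.

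Let $s=\min_{n\in P}p_n$. On each unjammed arm, replace every player $m\notin P$ by independent virtual players of probabilities $v_i\le s$, with $\sum_iv_i=p_m$. If $p_m\le s$, use a single one, which changes nothing. Otherwise take $v_1=s$.

Their count $V$ satisfies $\mathbb P(V=0)\ge1-p_m$. When $p_m>s$, its total variation distance from $\mathrm{Ber}(p_m)$ is therefore
$$p_m-\mathbb P(V=1)\le\sum_{i\ne j}v_iv_j\le p_m^2-s^2\le2p_m\varepsilon.$$
These replacements cost at most $4KL\varepsilon$ in total.

Now remove the virtual players one at a time. Consider the other occupants of the same arm. Let $z$ be the probability that they are all inactive, and let $\ell$ be the sum of their odds. A player of probability $v$ adds $vz(1-\ell)$ to the probability of exactly one transmission [1, Lemma 1]. If $\ell\ge1$, delete the virtual player. If $\ell<1$, replace it by an unused spare, whose probability is at least as large. Neither operation lowers the value of the arm.

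A spare joins an arm only when the other occupants have load below 1. Each arm therefore uses a spare load below 2, and the spares never run out. Finally, put the unused spares and all players outside $P$ on arm $b$. □

### 4) Proof of Lemma 2

The definitions and $\Lambda U\ge K$ give
$$\Lambda\tau\le2B,\qquad\frac A\tau\le\frac BU,\qquad K\le B,\qquad\delta\ge\frac L\tau,\qquad\Theta\delta\le\frac{LB}U.\tag{8}$$

In the census, the number of times that $n\in P$ is heard has mean
$$m_n=\frac{\tau\Theta p_n}{2A}\prod_{n'\in P\setminus\{n\}}\Big(1-\frac{p_{n'}}{2A}\Big)\in\Big[\frac{Lp_n}{4\delta},\frac{Lp_n}{2\delta}\Big].$$
By (3), heavy players have $m_n\ge9L$ and light players have $m_n\le49L$. This gives the bounds on $p_n$.

A roll call in a report has a subset of the census speakers. A heavy speaker therefore has mean at least $9L$, and by (3) it is heard. A non-speaker is never heard, so all reports are correct.

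Consider any randomized assignment, with independent choices, that agrees with a plan $\pi$ except on the light players. Suppose that it puts an expected fraction $y_k$ of their load on arm $k$. Let $w_k^\circ$ be its probability of exactly one transmission on arm $k$. We claim that
$$|w_k^\circ-w_k(\pi;p,\nu)|\lesssim\delta L\,w_k(\pi;p,\nu)+e^{-L}.\tag{9}$$

For $k=b$, this follows from (2) and admissibility. For $k\ne b$, a light player transmitting on $k$ with probability $v\le200\delta$ contributes $v/(1-v)$ to $\ell$ and $-\log(1-v)$ to $a$. In (4) with $u=p(P\setminus H)$, it contributes $v$ to each. Lemma 5 applies with $\zeta=O(\delta)$. Replacing this $u$ by $\nu$ changes $w_k$ by at most $e^{-L}$, and (9) follows.

Multiply (9) by $\theta_k$ and sum over $k$. By (8), the value of the assignment is within $O(\Theta\delta L+Ke^{-L})=O(L^2B/U)$ of $F(\pi)$. Apply this to the plan itself, and then to an assignment attaining $\mu_P^*$ with its corresponding plan. □

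### 5) Proof of Lemma 3

In the first phase, $0\le F\le2\Lambda$ and $B/t\ge\Lambda/(2L^4)$, so the claim holds. Assume that it holds at the start of a phase that is then completed, so that $t\le U$. Put $r=B/t$. Then
$$\sqrt{A\Lambda/t}\le r,\qquad B/U\le r,\qquad K/t\le r.\tag{10}$$
The grid has at most $2L^3$ points. Fix $j$ with $u_j\le\nu\le u_j(1+L^{-2})$.

*a) Traffic estimates.* For $n\in H$, (8) gives $p_nt\ge L^5$. By (3), the error $e=\hat p-p$ satisfies
$$|e_n|\le2\sqrt{p_nL/t}\le2p_n/L^2,\qquad\Big|\sum_{n\in H}e_n\Big|\le2\sqrt{\Lambda L/t}.$$
The bound $2p_n/L^2$ also holds for the error of $\hat p^0$. Since $|H|\le\Lambda/\delta\le\Lambda\tau/L$, we have $\chi\le4|H|L/t\le8r$. Also, $\sum_np_n|e_n|\le2\Lambda\sqrt{L/t}$.

Apply Theorem 1 with $Z_k\sim\mathrm{Poi}(\nu y_k)$, and with $\theta_b$ replaced by 0. For $\pi\in\mathcal A$, the induction hypothesis gives $\Delta(\sigma)\le L^9r$. Hence
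$$\Big|\sum_k\theta_kw_k(\pi;\hat p,\nu)-F(\pi)\Big|\lesssim L^{9/2}r.\tag{11}$$

Next apply Lemma 5 to (4) with $\zeta=O(L^{-2})$. For every plan, for $x\in\{\hat p^0,\hat p\}$, and for complex $u$ with $|u-\nu|\le4\nu/L^2$, it gives
$$|w_k(\pi;x,u)-w_k(\pi;p,\nu)|\le\tfrac12w_k(\pi;p,\nu)+1/T.\tag{12}$$

*b) Coverage of the arms.* Let $V_{ki}^s=\sum_{s'\le s}v_{ki}(\pi_{s'})$. Use the choice in step 3a and the inequality $x\le2\log(1+x)$ on $[0,1]$. For $\pi\in\mathcal A$,
$$t\sum_{k,i}\frac{v_{ki}(\pi)}{1+V_{ki}^t}\le\sum_{s=1}^t\sum_{k,i}\frac{v_{ki}(\pi_s)}{1+V_{ki}^{s-1}}\le4KL^3\log(1+t)\le KL^4.$$
Put $W_k=\sum_sw_k(\pi_s;p,\nu)$. By (12), $w_k(\pi;\hat p,\nu)\lesssim v_{kj}(\pi)+1/T$ and $1+V_{kj}^t\lesssim L+W_k$. Therefore
$$\sum_k\frac{w_k(\pi;\hat p,\nu)}{L+W_k}\lesssim\frac{KL^4}t.\tag{13}$$

*c) Channel estimates at the true intensity.* The plans $\pi_s$ are fixed before step 3b. The function $\psi(x)=t^{-1}\sum_sw_k(\pi_s;x,\nu)$ is multilinear, with values in $[0,1]$.

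Let $\xi^1,\dots,\xi^t\in\{0,1\}^H$ be the activity vectors during step 3b. Given $\hat p$, the coordinates of each $\xi^s$ are independent Bernoulli variables with means $\hat p_n$. Hence
$$\hat W_k(\nu)=\mathbb E\Big[\sum_s\psi(\xi^s)\,\Big|\,\hat p\Big].$$
So (3) applies to $\hat W_k(\nu)$, whose mean is $W_k$. It gives
$$|\hat W_k(\nu)-W_k|\lesssim\sqrt{L(L+W_k)},\qquad L+\hat W_k(\nu)\gtrsim L+W_k.$$
By (3) and (9), we also have $|Y_k-\theta_kW_k|\lesssim\sqrt{L(L+W_k)}+\theta_k\delta LW_k$. It follows that
$$\Big|\frac{Y_k}{L+\hat W_k(\nu)}-\theta_k\Big|\lesssim\sqrt{\frac L{L+W_k}}+\theta_k\delta L.$$

Multiply by $w_k(\pi;\hat p,\nu)$ and sum over $k$. These weights are at most 1 and total at most $3\Lambda$. Cauchy–Schwarz and (13) bound the sum by $O(\sqrt{K\Lambda L^5/t}+\Theta\delta L)$. This is $O(L^{5/2}r)$ by (8) and (10). With (11), we obtain
$$|\Phi_\pi(\nu)-F(\pi)|\lesssim L^{9/2}r\qquad(\pi\in\mathcal A).\tag{14}$$

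*d) Removing the unknown intensity.* On the disc $|u-u_j|\le3u_j/L^2$, (12) gives $\operatorname{Re}(L+\hat W_k(u))\ge L-1$ and $|w_k(\pi;\hat p,u)|\le3$. So $\Phi_\pi$ is holomorphic there and bounded by $3Kt$.

The point $\nu$ lies within one third of the radius from the center. By Cauchy's estimates, the first $L$ Taylor terms at $u_j$ approximate $\Phi_\pi(\nu)$ within $5Kt\,3^{-L}\le K/T\le r$. These terms sum to $\langle\phi(\pi),\omega\rangle$ for a vector $\omega$ that does not depend on $\pi$. Thus (14) gives
$$|\langle\phi(\pi),\omega\rangle-F(\pi)|\lesssim L^{9/2}r\qquad(\pi\in\mathcal A).\tag{15}$$

*e) Elimination.* Apply (3) to each arm while $\pi^i$ is played. Since $\mu(\pi^i)\le\kappa\le\Lambda$, Cauchy–Schwarz gives
$$|\bar Y^i-\mu(\pi^i)|\le\sqrt{2K\Lambda L/t}+KL/t\lesssim Lr.$$
By Lemma 2 and (15), $|\bar Y^i-\langle\phi(\pi^i),\omega\rangle|\lesssim L^{9/2}r$. The spanner has at most $2L^4$ elements, and all coefficients lie in $[-1,1]$. Using (15) again, we get $|\hat F(\pi)-F(\pi)|\lesssim L^{17/2}r$ on $\mathcal A$. For large $C_0$, this error is at most $L^9r/8$.

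A maximizer of $F$ therefore survives step 3e. Every survivor is within $L^9r/2=L^9B/(2t)$ of the maximum, which completes the induction. □

### 6) Proof of Lemma 4

*a) The load test.* Consider a test of $S$ at level $M$, and put $x_i=2^{-i}p(S)/M$. The variable $X_i$ is a sum of independent $[0,1]$ variables, one per slot. Its mean is $m_i=\lceil\sqrt U\rceil\Theta w_i/K$, where $w_i$ satisfies (2) with $x=x_i$.

If $p(S)\le M/2$, then $w_i\le x_i\le x_0/2\le w_0$ for $i\ge1$. By (3), the answer is small.

If $p(S)\ge8M$, then $w_0\le8e^{-7}$. Some $x_i$ lies in $(1/4,1/2]$, and for that index $w_i\ge3/16$. Since $\lceil\sqrt U\rceil\Theta/K\ge L^2$, we have $\sqrt{m_i}-\sqrt{m_0}\ge L/3>8\sqrt L$. By (3), the answer is large.

So "large" implies $p(S)>M/2$, and "small" implies $p(S)<8M$.

*b) The population.* If step 2 answers small, then $P=[N]$ has load below $960KL\le\Lambda$, and $\mu_P^*=\mu^*$.

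Otherwise the total load exceeds $60KL$. The players with a given label have expected load at most 1, so by (3) their load is at most $2L$. The bisection therefore ends with
$$3KL<p(P)<48KL+2L.$$
More than $2L$ of load remains outside $P$. In both cases $K/\Lambda\le U\le T$, so the call is admissible.

By (3), all the frequencies used in step 1 have error $O(L/\sqrt U)$. No player outside $P$ has a larger count than a player in $P$. Lemma 1 then applies with $\varepsilon=O(L/\sqrt U)$. □

### 7) Proof of Theorem 2

The regret is the expected sum, over slots, of $\mu^*$ minus the value of the randomized assignment in use. The event that some application of (3) fails contributes at most 1. We bound the sum on its complement.

Consider an admissible call. If $\delta>L^{-2}$, then $\Theta\le AL^3/\tau\le L^3B/U$, and the call costs at most $L^3B$.

Otherwise Lemmas 2 and 3 apply. There are at most $L$ phases, and each report has at most $L$ roll calls. Steps 1 and 2 and all reports occupy $O(L^4\tau)$ slots. Each costs at most $\kappa\le\Lambda$, for a total of $O(L^4B)$.

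A phase with parameter $t$ has $O(L^4t)$ other slots, all playing plans of $\mathcal A$. Each of these costs at most
$$(\mu^*-\mu_P^*)+O(L^2B/U)+L^9B/t.$$
The call lasts at most $U$ slots. Even if interrupted, it therefore costs at most
$$U(\mu^*-\mu_P^*)+O(L^{14}B),\qquad\text{where }B\lesssim L\sqrt{K\kappa U}.\tag{16}$$

If $\lambda\le1000KL$, the single call is admissible and $\mu_P^*=\mu^*$. Then (16) proves the bound.

If $\lambda>1000KL$, then $\kappa=K$. An epoch with $\Theta<KL^2/\sqrt U$ costs at most $KL^2\sqrt U$. In any other epoch, the $O(L)$ tests occupy $O(L^2\sqrt U)$ slots, each costing at most $K$. Lemma 4 and (16) bound the rest by $O(L^{15}K\sqrt U)$. Summing over the powers of two $U\le T$, and adding $K$ for the first slot, gives $O(L^{15}K\sqrt T)$.

Finally, steps 1 and 2 of Algorithm 1, each phase and each test need $O(1)$ broadcasts. A call has $O(\log(2U))$ phases, which gives the stated counts. □

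### 8) Proof of Theorem 3

*a) Choice of a class of problems.* Let
$$p_0=\min\{\bar p,\lambda/2\},\qquad m=\min\{\lfloor K/2\rfloor,\lfloor\lambda/(2p_0)\rfloor\}.$$
Then $m\ge1$ and $\kappa\lesssim mp_0\le\kappa$. Give $m$ players the probability $p_0$, and let the others share a load $\iota$. The latter change the regret by $O(KT^2\iota)$, uniformly over protocols. We take $\iota$ small enough to ignore them.

Let
$$\varepsilon=\min\{1/8,\bar p/2\}\sqrt{K/(\kappa T)},\qquad\rho=\frac m{4K}\le\frac18.$$
Draw independent $G_k\sim\mathrm{Ber}(\rho)$ and put $\theta_k=\frac12+\varepsilon G_k$.

*b) Value of an assignment.* An arm with $n_k\ge1$ players yields
$$\theta_kn_kp_0(1-p_0)^{n_k-1}\le\theta_kp_0+(n_k-1)\theta_kp_0(1-p_0).$$
If $n_k\ge2$, then $m\ge2$, so $p_0=\bar p\ge2\varepsilon$ and $\theta_k(1-p_0)\le\frac12$. Every assignment thus has value at most
$$mp_0/2+p_0\varepsilon\sum_kG_k\mathbf 1\{n_k\ge1\}.$$

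Let $G=\sum_kG_k$. Placing the players on distinct best arms gives $\mu^*\ge mp_0/2+p_0\varepsilon\min\{m,G\}$. Since $(G-m)_+\le G(G-1)/(2m)$,
$$\mathbb E\min\{m,G\}\ge\rho K-\frac{(\rho K)^2}{2m}=\frac78\rho K.$$

*c) Information on an arm.* Let $T_k$ be the number of slots with $n_k\ge1$, and let $x_k=\mathbb E[\sum_{t\le T}n_k(t)\mid G_k=0]$. Then $\sum_kx_k\le mT/(1-\rho)\le\frac87mT$.

The state of arm $k$ is observed only when exactly one player transmits on it, which has probability at most $p_0n_k$. Also, $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\varepsilon))\le4\varepsilon^2$. Apply the chain rule and Pinsker's inequality with the other $G_i$ fixed, then average by Jensen's inequality. This gives
$$\mathbb E[T_k\mid G_k=1]\le x_k+T\varepsilon\sqrt{2p_0x_k}.$$
Using Cauchy–Schwarz, $m\le K/2$ and $mp_0\le\kappa$, we obtain
$$\sum_k\mathbb E[G_kT_k]\le\rho KT\Big(\frac47+\frac18\sqrt{\frac{16}7}\Big)\le0.77\,\rho KT.$$

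*d) Lower bound of the regret.* Averaged over $\theta$, the regret is at least
$$p_0\varepsilon\rho KT\Big(\frac78-0.77\Big)\ge\frac{mp_0\varepsilon T}{40}\gtrsim\sqrt{K\kappa T}.$$
Some $\theta$ attains at least this average. □
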